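\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title{A short proof of the sensitivity bound for the approximation\\
of the optimal partition in semidefinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohammad-Nezhad and Terlaky bounded the distance by which the approximation of the optimal partition of a semidefinite optimization problem moves when the objective function is perturbed. Their proof combines the Kantorovich theorem with Stewart's theory of invariant subspaces. In this paper, we give a short proof that needs neither. Subtracting the central path equations of the two problems leads to a scalar inequality that factors. It shows that the first-order bound on the change of the central solution holds with no remainder term. A known trace inequality then transfers this bound to the subspaces. The resulting theorem drops three of the four restrictions on the size of the perturbation, relaxes the fourth by a factor of two, and reduces the bound by at least half. Two examples show that its constants are optimal.
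\end{abstract}

\noindent\textbf{AMS classification:} 90C22, 90C31, 90C51

\section{Introduction}\label{sec:intro}
This paper concerns a primal-dual pair of semidefinite optimization (SDO) problems whose cost matrix depends linearly on a real parameter $\epsilon$:
\begin{align*}
&(\mathrm{P}_{\epsilon}) \qquad \min\big\{\langle C+\epsilon\bar C,X\rangle \mid \mathcal{A}X=b,\ X\succeq 0\big\},\\
&(\mathrm{D}_{\epsilon}) \qquad \max\big\{b^Ty \mid \mathcal{A}^*y+S=C+\epsilon\bar C,\ S\succeq 0\big\}.
\end{align*}
Here $b,y\in\mathbb{R}^m$, $\mathcal{A}X:=(\langle A^i,X\rangle)_{i=1}^m$, and $\mathcal{A}^*y:=\sum_{i=1}^m y_iA^i$. All the matrices lie in the space $\mathbb{S}^n$ of real symmetric matrices of order $n$, and $\langle C,X\rangle:=\trace(CX)$. As in~\cite{MT20}, two standard assumptions are in force.

\begin{assumption}\label{ass:independent}
The map $\mathcal{A}^*$ is injective.
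\end{assumption}
\begin{assumption}\label{ass:interior}
Both $(\mathrm{P}_0)$ and $(\mathrm{D}_0)$ are strictly feasible, i.e., their constraints can be met with positive definite $X$ and $S$.
\end{assumption}

\noindent
The optimal partition records the column spaces of the primal and dual optimal solutions of highest rank. An interior point method approximates these spaces by leading eigenspaces of a solution on the central path. The question is how far those eigenspaces move when $\epsilon$ moves away from $0$.

\subsection{Related works}
The optimal partition was brought into the parametric analysis of SDO by Goldfarb and Scheinberg~\cite{GS99}. Mohammad-Nezhad and Terlaky showed in~\cite{MT19} how to approximate it from the central path. In~\cite{MT20} they introduced nonlinearity intervals and bounded the sensitivity of the approximation on such an interval. Hauenstein et al.~\cite{HMTT} went on to compute nonlinearity intervals, and Bellon et al.~\cite{BHKM} classified the points of a trajectory of optimal solutions. Other aspects of the sensitivity of central solutions are treated in~\cite{NF01,SZ01,Y03}.

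The bound in question is Theorem~4.4 in~\cite{MT20}, and the only proof we know of is the original one. It has two stages. The first follows Nayakkankuppam and Overton~\cite{NO99}: the Kantorovich theorem and a Lipschitz estimate for the Jacobian produce a solution of the perturbed equations, and eigenvalue estimates then show that this solution is positive definite. In the second stage, a theorem of Stewart~\cite{St73} produces an invariant subspace of the perturbed matrix, and a block diagonalization and a separation argument then show that it is the leading one.

Two ideas are borrowed from matrix perturbation theory. Using continuity to select the correct branch of a nonlinear norm inequality is a standard device, see e.g., Chang and Stehl\'e~\cite{CS10}. Our treatment of eigenspaces is the curvature argument of Vu and Lei~\cite{VL13}, which gives a variant of the Davis--Kahan theorem~\cite{DK70}; see also Yu et al.~\cite{YWS15}.

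\subsection{Contributions}
Each stage of the original proof constructs a nearby object and must then identify it. We compare the given objects directly, so that both the constructions and the identifications disappear. Our contributions are
\begin{itemize}
\item The factored inequality~\eqref{eq:factored}, which we have not seen elsewhere, and the linear bound on the change of the central solution that follows from it, see Lemma~\ref{lem:central};
\item A short proof of Theorem~4.4 in~\cite{MT20} under weaker hypotheses and with an optimal constant, see Theorem~\ref{thm:main} and Corollary~\ref{cor:MT}.
\end{itemize}
Beyond linear algebra and calculus, the proof uses only the existence and uniqueness of the central path.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects the definitions and the standard facts about central solutions. Section~\ref{sec:sensitivity} contains the proof. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} closes with an open direction.

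\medskip\noindent
\textbf{Notation:} We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean norm or the induced operator norm. The squared norm of a tuple of symmetric matrices and vectors is the sum of their squared Frobenius and Euclidean norms. If two subspaces of equal dimension have orthogonal projectors $P$ and $P'$, then their distance $\dist(\cdot,\cdot)$ is $\|P-P'\|_2$, which is at most $\|P-P'\|$. The eigenvalues of $M\in\mathbb{S}^n$ are $\lambda_{[1]}(M)\ge\dots\ge\lambda_{[n]}(M)$. For $1\le k<n$ we put
\[
g_k(M):=\lambda_{[k]}(M)-\lambda_{[k+1]}(M),
\]
and $P_k(M)$ is the orthogonal projector onto the span of $k$ orthonormal eigenvectors belonging to the $k$ largest eigenvalues. If $g_k(M)=0$, then any choice of these eigenvectors is allowed. Statements of~\cite{MT20} are numbered as in its arXiv version.

\section{Preliminaries}\label{sec:prelim}

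\subsection{Central solutions}
Fix $\mu>0$. A central solution at $\epsilon$ is a solution of
\begin{equation}\label{eq:central}
\mathcal{A}X=b,\qquad \mathcal{A}^*y+S=C+\epsilon\bar C,\qquad XS=\mu I_n,\qquad X,S\succeq 0.
\end{equation}
Let $\mathcal{U}$ be the set of $\epsilon$ for which $(\mathrm{D}_\epsilon)$ is strictly feasible. It contains $0$, and it is an open interval, being the projection of the open convex set $\{(\epsilon,y)\mid C+\epsilon\bar C-\mathcal{A}^*y\succ0\}$. For $\epsilon\in\mathcal{U}$, system~\eqref{eq:central} has exactly one solution $\big(X^\mu(\epsilon),y^\mu(\epsilon),S^\mu(\epsilon)\big)$, see Theorem~3.1 in~\cite{Kl02}. For $\epsilon\notin\mathcal{U}$ it has none, because~\eqref{eq:central} forces $S\succ0$. We omit the argument when $\epsilon=0$.

Write $X\circ S:=\frac12(XS+SX)$. When $X\succ0$, the equation $XS=\mu I_n$ is equivalent to $X\circ S=\mu I_n$, as one sees entrywise in an eigenbasis of $X$. With this form of the third equation, the Jacobian of~\eqref{eq:central} is the linear map
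\[
J(X,y,S)\colon (H,w,K)\longmapsto\big(\mathcal{A}H,\ \mathcal{A}^*w+K,\ S\circ H+X\circ K\big).
\]
The next lemma is well known and is part of the setting of~\cite{MT20} as well. We include a proof for completeness.

\begin{lemma}\label{lem:standard}
The Jacobian is nonsingular at every central solution, and the central solution is a continuous function of $\epsilon\in\mathcal{U}$.
\end{lemma}
\begin{proof}
Work in a common orthonormal eigenbasis of $X$ and $S$, with eigenvalues $x_i,s_i>0$. If $(H,w,K)$ is in the kernel, then $\langle H,K\rangle=-w^T\mathcal{A}H=0$ and $K_{ij}=-\frac{s_i+s_j}{x_i+x_j}H_{ij}$. Hence $H=K=0$, and $w=0$ by Assumption~\ref{ass:independent}. The implicit function theorem now gives a continuous local branch of solutions with $X,S\succ0$, and by uniqueness this branch is the central solution.
\end{proof}

\noindent
We may therefore define
\[
\theta^\mu:=\big\|J(X^\mu,y^\mu,S^\mu)^{-1}\big\|_2,\qquad h(\epsilon):=|\epsilon|\,(\theta^\mu)^2\,\|\bar C\|.
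\]
The matrix called $J$ in~\cite{MT20} represents the above map in orthonormal coordinates, so $\theta^\mu$ is the same number as there.

\subsection{The optimal partition and its approximation}\label{sec:partition}
Consider $\epsilon$ in the interior of the interval on which $(\mathrm{P}_\epsilon)$ has a finite optimal value. Let $\mathcal{B}(\epsilon)$ and $\mathcal{N}(\epsilon)$ be the column spaces of an optimal $X$ and an optimal $S$ of highest rank. Together with the orthogonal complement of their sum, they form the \emph{optimal partition}. A \emph{nonlinearity interval} is a maximal open interval on which the partition varies but the dimensions of $\mathcal{B}(\epsilon)$ and $\mathcal{N}(\epsilon)$ stay fixed. We set $n_{\mathcal{B}}:=\dim\mathcal{B}(0)$ and $n_{\mathcal{N}}:=\dim\mathcal{N}(0)$.

The approximation is defined for $\mu$ below a threshold $\tilde\mu(\epsilon)>0$, see Theorem~3.8 in~\cite{MT19} and Section~2.3 in~\cite{MT20}. For such $\mu$, the $\dim\mathcal{B}(\epsilon)$ largest eigenvalues of $X^\mu(\epsilon)$ are strictly greater than the others, and their eigenvectors span the approximation $\mathcal{B}^\mu(\epsilon)$ of $\mathcal{B}(\epsilon)$. In the same way, the $\dim\mathcal{N}(\epsilon)$ largest eigenvalues of $S^\mu(\epsilon)$ determine $\mathcal{N}^\mu(\epsilon)$. These two subspaces are written $\mathcal{R}\big(Q^\mu_{\mathcal{B}(\epsilon)}\big)$ and $\mathcal{R}\big(Q^\mu_{\mathcal{N}(\epsilon)}\big)$ in~\cite{MT20}. The threshold serves only to name them and enters none of our estimates. Since a subspace of dimension $0$ or $n$ cannot move, any bound or eigenvalue gap referring to such a subspace is understood to be omitted.

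\section{Sensitivity of the approximation of the optimal partition}\label{sec:sensitivity}

\subsection{Perturbation of the central solution}
For $\epsilon\in\mathcal{U}$, let $\Xi_X:=X^\mu(\epsilon)-X^\mu$ and $\Xi_S:=S^\mu(\epsilon)-S^\mu$. Linearizing~\eqref{eq:central} bounds their norms by $|\epsilon|\theta^\mu\|\bar C\|+O(\epsilon^2)$. The point of the following lemma is that the remainder is not needed.

\begin{lemma}\label{lem:central}
If $h(\epsilon)<1$, then the central solution at $\epsilon$ exists, and
\begin{equation}\label{eq:linear}
\max\big\{\|\Xi_X\|,\ \|\Xi_S\|\big\}\le|\epsilon|\,\theta^\mu\,\|\bar C\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon$ range over the interval $\mathcal{I}:=\{\epsilon\in\mathcal{U}\mid h(\epsilon)<1\}$, which contains $0$. Subtracting the equations~\eqref{eq:central} at $0$ from those at $\epsilon$, and symmetrizing the third, gives the identity
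\begin{equation}\label{eq:identity}
J(X^\mu,y^\mu,S^\mu)\big(\Xi_X,\ y^\mu(\epsilon)-y^\mu,\ \Xi_S\big)=\big(0,\ \epsilon\bar C,\ -\Xi_X\circ\Xi_S\big).
\end{equation}
Since $\|\Xi_X\circ\Xi_S\|\le\|\Xi_X\|\,\|\Xi_S\|$, it follows that
\[
\|\Xi_X\|^2+\|\Xi_S\|^2\le(\theta^\mu)^2\big(\epsilon^2\|\bar C\|^2+\|\Xi_X\|^2\|\Xi_S\|^2\big).
\]
In terms of $\alpha:=\theta^\mu\|\Xi_X\|$ and $\beta:=\theta^\mu\|\Xi_S\|$, this reads $\alpha^2+\beta^2\le h(\epsilon)^2+\alpha^2\beta^2$, that is,
\begin{equation}\label{eq:factored}
(1-\alpha^2)(1-\beta^2)\ \ge\ 1-h(\epsilon)^2\ >\ 0.
\end{equation}
The two factors are continuous on $\mathcal{I}$, never vanish, and equal $1$ at $\epsilon=0$. Hence both lie in $(0,1]$, and so each is at least their product. By~\eqref{eq:factored} we get $\alpha,\beta\le h(\epsilon)$, which is~\eqref{eq:linear}.

If some $\epsilon$ with $h(\epsilon)<1$ were outside $\mathcal{U}$, then $\mathcal{U}$ would have an endpoint $\epsilon^*$ with $h(\epsilon^*)<1$. By~\eqref{eq:linear} and Assumption~\ref{ass:independent}, the central solutions stay bounded as $\epsilon\to\epsilon^*$ in $\mathcal{I}$. An accumulation point solves~\eqref{eq:central} at $\epsilon^*$, so the open interval $\mathcal{U}$ would contain its endpoint, a contradiction.
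\end{proof}

\subsection{Perturbation of the subspaces}
The next lemma is a symmetric form of the variational $\sin\Theta$ theorem of Vu and Lei. Inequality~\eqref{eq:curvature} in its proof is their curvature lemma, see Lemma~4.2 and Corollary~4.1 in~\cite{VL13}.

\begin{lemma}\label{lem:subspace}
For all $M,M'\in\mathbb{S}^n$ and $1\le k<n$ we have
\[
\big(g_k(M)+g_k(M')\big)\,\big\|P_k(M)-P_k(M')\big\|\le2\,\|M-M'\|.
\]
\end{lemma}
\begin{proof}
Put $P:=P_k(M)$ and $P':=P_k(M')$. Choose an orthonormal basis in which $M$ is diagonal with nonincreasing entries $\lambda_i$ and $P=\diag(I_k,0)$. The diagonal entries $p_i$ of $P'$ lie in $[0,1]$ and sum to $k$, so
\[
\sum_{i>k}p_i=\sum_{i\le k}(1-p_i)=k-\langle P,P'\rangle=\tfrac12\|P-P'\|^2.
\]
Consequently,
\begin{equation}\label{eq:curvature}
\langle M,P-P'\rangle=\sum_{i\le k}\lambda_i(1-p_i)-\sum_{i>k}\lambda_ip_i\ \ge\ \tfrac12\,g_k(M)\,\|P-P'\|^2.
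\end{equation}
Add the same inequality with the roles of $M$ and $M'$ exchanged. The left side becomes $\langle M-M',P-P'\rangle\le\|M-M'\|\,\|P-P'\|$, and the claim follows.
\end{proof}

\subsection{The main result}
It remains to put the two lemmas together.

\begin{theorem}\label{thm:main}
Let $\mu>0$ and $|\epsilon|(\theta^\mu)^2\|\bar C\|<1$. Then the central solution at $\epsilon$ exists, and for every $1\le k<n$ we have
\begin{equation}\label{eq:main}
\Big(g_k(X^\mu)+g_k\big(X^\mu(\epsilon)\big)\Big)\,\Big\|P_k(X^\mu)-P_k\big(X^\mu(\epsilon)\big)\Big\|\le2\,|\epsilon|\,\theta^\mu\,\|\bar C\|.
\end{equation}
The same inequality holds with $S$ in place of $X$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:subspace} to the pairs $X^\mu,X^\mu(\epsilon)$ and $S^\mu,S^\mu(\epsilon)$, and use Lemma~\ref{lem:central}.
\end{proof}

\noindent
The theorem of Mohammad-Nezhad and Terlaky is a special case. To state it in full, we need their quantity $\delta^\mu:=\min\{\lambda_{[n-n_{\mathcal{N}}]}(X^\mu),\ \lambda_{[n_{\mathcal{N}}]}(S^\mu)\}$.

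\begin{corollary}[Theorem~4.4 in~\cite{MT20}]\label{cor:MT}
Suppose that $0$ and $\epsilon$ lie in one nonlinearity interval, that $\mu<\min\{\tilde\mu(0),\tilde\mu(\epsilon)\}$, and that
\begin{equation}\label{eq:four}
|\epsilon|<\frac{1}{\theta^\mu\|\bar C\|}\min\bigg\{\frac{\delta^\mu}{2},\ \frac{1}{2\theta^\mu},\ \frac{g_{n_{\mathcal{B}}}(X^\mu)}{10},\ \frac{g_{n_{\mathcal{N}}}(S^\mu)}{10}\bigg\}.
\end{equation}
Then the central solution at $\epsilon$ exists, and
\begin{align*}
\dist\big(\mathcal{B}^\mu(0),\mathcal{B}^\mu(\epsilon)\big)&\le\frac{4\big(1-\sqrt{1-2h(\epsilon)}\big)}{\theta^\mu\,g_{n_{\mathcal{B}}}(X^\mu)},\\
\dist\big(\mathcal{N}^\mu(0),\mathcal{N}^\mu(\epsilon)\big)&\le\frac{4\big(1-\sqrt{1-2h(\epsilon)}\big)}{\theta^\mu\,g_{n_{\mathcal{N}}}(S^\mu)}.
\end{align*}
\end{corollary}
\begin{proof}
The second entry of the minimum gives $h:=h(\epsilon)<\frac12$. Since $\dim\mathcal{B}(\epsilon)=n_{\mathcal{B}}$, the projectors onto $\mathcal{B}^\mu(0)$ and $\mathcal{B}^\mu(\epsilon)$ are those in~\eqref{eq:main} with $k=n_{\mathcal{B}}$. Dropping the second gap, we obtain
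\[
\dist\big(\mathcal{B}^\mu(0),\mathcal{B}^\mu(\epsilon)\big)\le\frac{2h}{\theta^\mu\,g_{n_{\mathcal{B}}}(X^\mu)}.
\]
This is at most half of the asserted bound, because $h\le1-\sqrt{1-2h}$. For $\mathcal{N}^\mu$, use $S$ and $k=n_{\mathcal{N}}$.
\end{proof}

\begin{remark}
The other three entries of the minimum in~\eqref{eq:four} were not used. In~\cite{MT20}, the first keeps the Kantorovich solution inside the cone, and the last two make Stewart's theorem applicable. The inequality $h\le1-\sqrt{1-2h}$ also shows that Lemma~\ref{lem:central} contains Lemma~4.3 in~\cite{MT20}.
\end{remark}

\subsection{A bound by the off-diagonal block}
The proof of the main result is complete. On the way to it, Theorem~4.1 in~\cite{MT20} gives a bound that involves only an off-diagonal block of $\Xi_X$ or $\Xi_S$. We did not need that statement, but it too follows from Lemma~\ref{lem:subspace}. It is the next corollary with $(M,M',k)$ equal to $(X^\mu,X^\mu(\epsilon),n_{\mathcal{B}})$ and to $(S^\mu,S^\mu(\epsilon),n_{\mathcal{N}})$.

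\begin{corollary}\label{cor:offdiagonal}
Let $M,M'\in\mathbb{S}^n$, $E:=M'-M$, and $g:=g_k(M)>0$, and let $(Q_1,Q_2)$ be an orthogonal matrix with $Q_1Q_1^T=P_k(M)$. If $\|E\|\le g/5$, then
\[
\big\|P_k(M)-P_k(M')\big\|\le 4\,\|Q_1^TEQ_2\|/g.
\]
Moreover, for some $V\in\mathbb{R}^{(n-k)\times k}$ the columns of $(Q_1+Q_2V)(I_k+V^TV)^{-1/2}$ are an orthonormal basis of the range of $P_k(M')$.
\end{corollary}
\begin{proof}
Put $E_{ij}:=Q_i^TEQ_j$ and $\tilde M:=M+Q_1E_{11}Q_1^T+Q_2E_{22}Q_2^T$. In the basis $(Q_1,Q_2)$ the matrix $\tilde M$ is block diagonal, and the eigenvalues of its first block exceed those of the second by at least
\[
g-\|E_{11}\|-\|E_{22}\|\ \ge\ g-\sqrt2\,\|E\|\ \ge\ \big(1-\tfrac{\sqrt2}{5}\big)g\ >\ g/\sqrt2.
\]
Thus $P_k(\tilde M)=P_k(M)$. Since $\|M'-\tilde M\|=\sqrt2\,\|E_{12}\|$, Lemma~\ref{lem:subspace} applied to $\tilde M$ and $M'$ gives the bound. The bound is less than $1$, so $Q_1^T$ is injective on the $k$-dimensional range of $P_k(M')$. That range is therefore the column space of a matrix $Q_1+Q_2V$, whose Gram matrix is $I_k+V^TV$.
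\end{proof}

\section{Examples}\label{sec:examples}
The first example shows that the condition $h(\epsilon)<1$ in Lemma~\ref{lem:central} and Theorem~\ref{thm:main} cannot be replaced by $h(\epsilon)<c$ for any $c>1$.

\begin{example}
Take $n=1$, $C=\bar C=1$, and no equality constraints. Then $\mathcal{U}=(-1,\infty)$, $S^\mu(\epsilon)=1+\epsilon$, and $X^\mu(\epsilon)=\mu/(1+\epsilon)$. The Jacobian at $\epsilon=0$ is $\left(\begin{smallmatrix}0&1\\1&\mu\end{smallmatrix}\right)$, so $\theta^\mu$ is the positive root of $\theta^2=\mu\theta+1$. For $-1<\epsilon<0$ we get
\[
\|\Xi_X\|=\frac{\mu|\epsilon|}{1-|\epsilon|}\le|\epsilon|\,\theta^\mu
\quad\Longleftrightarrow\quad
|\epsilon|\le1-\frac{\mu}{\theta^\mu}=\frac{1}{(\theta^\mu)^2}.
\]
Thus~\eqref{eq:linear} fails on this side as soon as $h(\epsilon)>1$. Furthermore, there is no central solution at $\epsilon=-1$, although $h(-1)\to1$ as $\mu\downarrow0$.
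\end{example}

\noindent
The second example shows that the constant $2$ in~\eqref{eq:main} is optimal, even on a nonlinearity interval and for small $\mu$.

\begin{example}
Take $n=2$, $m=1$, $A^1=I_2$, $b=\tau\ge1$, and
\[
C=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad \bar C=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The subspaces $\mathcal{B}(\epsilon)$ and $\mathcal{N}(\epsilon)$ are the two eigenspaces of $C+\epsilon\bar C$, which are also the eigenspaces of $X^\mu(\epsilon)$. They are the coordinate axes rotated through an angle $\frac12\arctan(2|\epsilon|)$. Hence $\mathbb{R}$ is a nonlinearity interval, and
\[
\big\|P_1(X^\mu)-P_1\big(X^\mu(\epsilon)\big)\big\|=\sqrt2\,|\epsilon|+o(\epsilon).
\]
Since $\|\bar C\|=\sqrt2$, the ratio of the left side of~\eqref{eq:main} to the right side tends to $g_1(X^\mu)/\theta^\mu$ as $\epsilon\to0$.

As $\mu\downarrow0$ we have $X^\mu\to\diag(\tau,0)$ and $S^\mu\to\diag(0,1)$. The Jacobian tends to the direct sum of the maps
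\begin{align*}
(H_{11},H_{22},w,K_{11},K_{22})&\longmapsto(H_{11}+H_{22},\ w+K_{11},\ w+K_{22},\ \tau K_{11},\ H_{22}),\\
(H_{12},K_{12})&\longmapsto\big(K_{12},\ \tfrac12(H_{12}+\tau K_{12})\big).
\end{align*}
The inverse of the first is bounded uniformly in $\tau\ge1$, and the inverse of the second is $\left(\begin{smallmatrix}-\tau&2\\1&0\end{smallmatrix}\right)$. Therefore $g_1(X^\mu)/\theta^\mu\to\tau/(\tau+O(1))$, which tends to $1$ as $\tau\to\infty$.
\end{example}

\section{Concluding remarks and future studies}\label{sec:conclusion}
We derived the sensitivity bound of~\cite{MT20}, in a stronger form, from the scalar inequality~\eqref{eq:factored} and the trace inequality~\eqref{eq:curvature}. The factorization rests on two features of~\eqref{eq:identity} that a Lipschitz constant does not record: the nonlinear term is a product of the primal and dual displacements, and it lies in a different block from the perturbation.

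Like the original bound, ours depends on $\theta^\mu$, which grows without bound as $\mu\downarrow0$ when the Jacobian is singular at the limit of the central path. This can happen inside a nonlinearity interval at a point where the optimal partition is smooth, as at $\epsilon=\frac12$ in Example~3.1 of~\cite{MT20}. It would be useful to have an equally simple bound that is uniform in $\mu$ at such points.

\end{document}
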